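# Lower Bounds on the Generalization Error of Autoencoders from Jacobian Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Venkatasubramanian, Moushegian, Aloui and Tarokh bound the generalization mean squared error (MSE) of a sigmoidal autoencoder from below, using the input dimension $d$, the latent dimension $l$, the entropy of the data, and the Lipschitz constant of the decoder. For large Lipschitz constants their bound is positive only if $l<d/2$. We replace the Lipschitz constant by the $L^p$ norm $K$ of the decoder's Jacobian. For $p>l$ and data of finite entropy, we obtain an explicit positive bound for every $l<d$. For $l\ge2$ and $p\le l$, no positive bound exists.

Our main theorem also uses the $q$th moment of the encoder's Jacobian, and assumes a bounded density that is bounded away from zero on some cube. For $p>l$ and $1<q\le2$, sigmoidal networks of unrestricted size attain this bound up to a factor $K^{o(1)}$ for every $l<d$, and up to a constant if $l\le d/2$. In particular, with a $K$-Lipschitz decoder and a fixed budget for the encoder's mean squared Jacobian, the optimal error is $K^{-\alpha+o(1)}$, where
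$$\alpha=2\max\Big\{\frac{l}{d-l+1},\ \frac{l-1}{d-l}\Big\}.$$

## 1. Background: Autoencoders

Let $X\sim\mathcal D$ take values in $[0,1]^d$, with differential entropy $h_{\mathcal D}$, and let $1\le l<d$. An autoencoder is a pair of $C^1$ maps $f:[0,1]^d\to[0,1]^l$ and $g:[0,1]^l\to[0,1]^d$. It is *sigmoidal* if both maps are multilayer perceptrons with logistic activations. Its generalization error is
$$\mathrm{MSE}=\mathbb E\,|X-g(f(X))|^2 .$$

For a $K$-Lipschitz decoder, the main theorem of Venkatasubramanian et al. [1] states that, for all $s\ge0$,
$$\mathrm{MSE}\ \ge\ \mathcal F(s)=T_s-2K\sqrt{lds},\qquad T_s=\frac{d}{2\pi e}\,e^{2h_{\mathcal D}/d}\Big(\frac{s}{s+1/4}\Big)^{l/d}.$$
As $K\to\infty$, the best of these bounds has order $K^{-2l/(d-2l)}$ if $l<d/2$, and is zero otherwise.

We measure both maps by moments of their Jacobians, in operator norm:
$$K_p(g)=\|Dg\|_{L^p([0,1]^l)},\qquad J_q(f)=\big(\mathbb E\|Df(X)\|^q\big)^{1/q}.$$
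Let $\mathcal E(J,K)$ be the infimum of the MSE over sigmoidal autoencoders of any size with $J_q(f)\le J$ and $K_p(g)\le K$.

## 2. Compression, Regularity, and Generalization

**Earlier work.** Regularity constraints on decoders are central to analog compression [2, 3]. Their worst-case counterparts are Lipschitz widths [4] and stable manifold widths [5], which are bounded below through covering numbers. For Lipschitz decoders, a covering argument of this kind gives the order $K^{-2l/(d-l)}$, and we do not claim that exponent as new. For $l=1$ it is the familiar rate of the average-distance problem [6].

For autoencoders, Kvalheim and Sontag [7] give a topological lower bound on the maximal error. They also show that, without quantitative regularity, the MSE on an $l$-dimensional manifold can be arbitrarily small. Sharp bounds for particular architectures appear in [8, 9]. We know of no earlier determination of the optimal MSE under Jacobian moment constraints. Borrowed techniques are credited where they are used.

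**Results.** Theorem 1 weakens the hypothesis of [1] on the decoder and covers all $l<d$. Theorem 2, the main result, improves the exponent further under assumptions on the encoder and the density. Theorems 3 and 4 address optimality.

The table gives the exponent $\alpha$ in $\mathrm{MSE}\gtrsim K^{-\alpha}$ for $p=\infty$, $q=2$ and fixed $J$. Smaller exponents are stronger.

| $(d,l)$ | Bound of [1] | Theorem 1 | Theorem 2 (optimal) |
|---|---|---|---|
| $(3,1)$ | $2$ | $1$ | $2/3$ |
| $(10,4)$ | $4$ | $4/3$ | $8/7$ |
| $(100,48)$ | $24$ | $96/52$ | $96/53$ |
| $(10,8)$ | no bound | $8$ | $7$ |

## 3. Motivation

A Lipschitz constant is set by the steepest point of the decoder. The quantity $K_p$ is never larger and can be far smaller, so a bound in terms of $K_p$ applies to more networks. On the encoder side, $J_2^2$ is the penalty used to train contractive autoencoders [10], up to the choice of matrix norm. The function $\mathcal E$ therefore measures how much reconstruction error this regularization must cost.

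## 4. Background: Information Theory and Form of Bound

**Notation.** Except in Theorem 4, we take $l<p\le\infty$. Throughout, $1<q<\infty$ and
$$c=d-l,\qquad \nu=1-\frac lp,\qquad q'=\frac q{q-1},\qquad \omega=\frac{2\nu}{q'} .$$
Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $d,l,p,q,\mathcal D$ and on fixed auxiliary exponents, but never on $J$ or $K$.

**Assumption 1.** $h_{\mathcal D}>-\infty$.

**Assumption 2.** $\mathcal D$ has a bounded density, which is bounded away from zero on some cube.

Every continuous density on $[0,1]^d$ satisfies both, including the uniform and truncated normal examples of [1].

**Entropy inequality.** If a random vector $Z$ takes at most $n$ values, then $h(X)\le\log n+h(X-Z)$. The Gaussian maximum entropy bound gives
$$h_{\mathcal D}\le\log n+\frac d2\log\Big(\frac{2\pi e}{d}\,\mathbb E|X-Z|^2\Big).\tag{1}$$

**Form of bound.** For $J,K\ge1$, define
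$$\mathcal G(J,K)=K^{-2l/c}+\begin{cases}(J^\nu K)^{-2l/(c+\omega)},&\omega(l-1)\le c\quad\text{(narrow regime)},\\[2pt] J^{-q'}K^{-2(l-1)/c},&\omega(l-1)>c\quad\text{(wide regime)}.\end{cases}$$
This expression comes from a one-variable minimization. For $1\le R\le K$, put
$$a(R)=(R/K)^{1/\nu},\qquad w(R)=\big(a(R)/J\big)^{q'},\qquad \Phi(R)=\underbrace{R^{-2l/c}}_{\text{Term 1}}+\underbrace{w(R)\,R^{-2(l-1)/c}}_{\text{Term 2}}.$$

Term 2 is proportional to $R^{2/\omega-2(l-1)/c}$. In the narrow regime it is nondecreasing and equals Term 1 at $R_*=(J^\nu K)^{c/(c+\omega)}$. There we set $R_0=\min(K,R_*)$, so that $w(R_0)\le R_0^{-2/c}$. In the wide regime both terms decrease, and we set $R_0=K$. In both cases,
$$\min_{1\le R\le K}\Phi(R)\asymp\Phi(R_0)\asymp\mathcal G(J,K).\tag{2}$$

## 5. Lower Bound From Adaptive Quantization

The proof in [1] perturbs the code by noise of a single variance. We instead quantize the code, more finely where the decoder is steep. The partition is that of Birman and Solomyak [11].

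**Lemma 1.** Let $P$ be a $j$-dimensional cube of side $s$, with $1\le j<p$, and put $\nu_j=1-j/p$. Suppose $g\in C^1(P,\mathbb R^d)$ and $s\,(\operatorname{avg}_P\|Dg\|^p)^{1/p}\le A$. For every $r>0$, the set $g(P)$ is covered by at most
$$1+\Big(\frac{8\sqrt j\,A}{\nu_j^2\,r}\Big)^j$$
balls of radius $r$.

*Proof.* Rescale so that $s=1$. Let $Q\subset P$ be a cube, $y\in Q$, and $U$ uniform on $Q$. The point $y+t(U-y)$ is uniform on a subcube of relative volume $t^j$. Hölder's inequality gives Morrey's estimate
$$|g(y)-\mathbb Eg(U)|\le\operatorname{diam}Q\int_0^1t^{-j/p}\,dt\;(\operatorname{avg}_Q\|Dg\|^p)^{1/p}.$$
The integral equals $1/\nu_j$.

Starting from $P$, split a cube into $2^j$ equal cubes whenever the right side exceeds $r$. Put $T=\sqrt jA/(\nu_jr)$. By Markov's inequality, at most $2^{ij}\min\{1,(T/2^i)^p\}$ cubes of side $2^{-i}$ are split. Since $p-j\ge\nu_j$, the total number of splits is at most
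$$2T^j+\frac{T^j}{1-2^{-\nu_j}}\le\frac{4T^j}{\nu_j}.$$
Each split adds fewer than $2^j$ cubes, and each final cube is mapped into one ball of radius $r$. ∎

**Theorem 1 (entropy bound).** Under Assumption 1, let $p>l$ and $K_p(g)\le K$, and put $\bar K=34\,\nu^{-2}\sqrt{d/l}\;K$. For every measurable encoder,
$$\mathrm{MSE}\ \ge\ \frac d{2\pi e}\min\Big\{\Big(\frac{e^{h_{\mathcal D}-l}}2\Big)^{2/d},\ \Big(\frac{e^{h_{\mathcal D}-l}}{2\bar K^l}\Big)^{2/(d-l)}\Big\}.$$

*Proof.* Write $D=\mathrm{MSE}$. Cover the range of $g$ by Lemma 1, and let $Z$ be a center nearest to $g(f(X))$. Then $\mathbb E|X-Z|^2\le(\sqrt D+r)^2$.

If $D=0$, letting $r\to0$ in (1) contradicts Assumption 1. Otherwise take $r=(l/d)\sqrt D$ and put $\sigma^2=2\pi eD/d$. Since $(1+l/d)^d\le e^l$ and $8\sqrt{2\pi e}<34$, inequality (1) gives
$$e^{h_{\mathcal D}-l}\le\sigma^d+\bar K^l\sigma^{d-l}.$$
One of the two summands is at least half the left side. ∎

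**Remark.** For small $K$, the constants in Theorem 1 can be worse than those of [1]. When $p=\infty$, the bound $T_s$ of [1] on the noisy reconstruction error and Minkowski's inequality also give $\mathrm{MSE}\ge(\sqrt{T_s}-K\sqrt{ls})_+^2$. This is at least $\mathcal F(s)$ for all parameters, because $T_s\le d$.

## 6. Lower Bound From Random Segments

Accurate reconstruction requires the codes to spread over a large latent region. A continuous encoder must then cross many latent hypersurfaces, and on each of them the decoder has only $l-1$ coordinates available. The bound on $J_q$ prevents these crossings from being confined to a set of very small probability.

**Lemma 2.** Let $X_0,X_1$ be independent and uniform on two unit cubes at bounded distance in $\mathbb R^n$. Each $X_s=(1-s)X_0+sX_1$, $0\le s\le1$, has density at most $2^n$. The segment $[X_0,X_1]$ meets a given ball of radius $r$ with probability $O(r^{n-1})$.

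*Proof.* For the first claim, condition on the endpoint with the smaller coefficient. For the second, assume $r\le1$. If the segment meets the ball, then one of $O(1/r)$ equally spaced points $X_s$ lies in the doubled ball. Each does so with probability $O(r^n)$. ∎

**Theorem 2 (main).** Under Assumption 2, let $1\le l<d$, $l<p\le\infty$, $1<q<\infty$ and $J,K\ge1$. Every autoencoder with $J_q(f)\le J$ and $K_p(g)\le K$ satisfies
$$\mathrm{MSE}\ \gtrsim\ \mathcal G(J,K).$$

*Proof.* Restrict to a cube on which the density is bounded below, and rescale. This changes $J$, $K$ and the MSE by constant factors, so we may assume that $X$ is uniform. We will not use that $g$ takes values in the unit cube.

Let $a$ be the smallest number in $\{1,\frac12,\frac14,\dots\}\cap[K^{-1/\nu},1]$ for which some closed axis-parallel cube $P\subset[0,1]^l$ of side $a$ has $\mathbb P(f(X)\in P)\ge\frac12$. Put $R=Ka^\nu\in[1,K]$, so that $a=a(R)$. By (2), it suffices to bound the MSE below by a constant times each term of $\Phi(R)$.

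**Term 1.** Lemma 1 applies to $P$ with $A=R$. For $r\le1$, the $r$-neighborhood of $g(P)$ therefore has volume $O(R^lr^c)$. This is at most $\frac14$ when $r$ is a small constant times $R^{-l/c}$. Then $\mathrm{MSE}\ge r^2/4\gtrsim R^{-2l/c}$.

**Term 2.** If $a/2<K^{-1/\nu}$, then $R<2$, and Term 1 already gives $\mathrm{MSE}\gtrsim1$. Otherwise every latent cube of side $a/2$ has probability less than $\frac12$.

Choose a cube $P_0\subset P$ of side $a/4$ with probability at least $4^{-l}/2$, and put
$$u(x)=\operatorname{dist}_\infty(f(x),P_0),\qquad S_t=\{y\in[0,1]^l:\operatorname{dist}_\infty(y,P_0)=t\}.$$
All the sets $S_t$ with $t\le a/8$ lie in one cube $P_1\subset[0,1]^l$ of side $a/2$. Hence, for independent copies $X_0,X_1$ of $X$,
$$\mathbb P\big(u(X_0)=0,\ u(X_1)>a/8\big)\ge\pi_0:=4^{-l-1}.\tag{3}$$

For $0<t\le a/8$, the set $S_t$ lies in at most $2l$ coordinate slices of $P_1$, each moving at unit speed in $t$. By Fubini's theorem and Markov's inequality, there is a set $I\subset(0,a/8]$ of measure at least $a/16$ such that, for $t\in I$, the integral of $\|Dg\|^p$ over these slices is $O(K^p/a)$. For $p=\infty$ take $I=(0,a/8]$.

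For $t\in I$, Lemma 1 applies to each slice with $A=O(R)$. So $g(S_t)$ is covered by $O((R/r)^{l-1})$ balls of radius $r\le1$. This also holds for $l=1$, when $S_t$ has at most two points. By Lemma 2, the segment $[X_0,X_1]$ comes within $r$ of $g(S_t)$ with probability $O(R^{l-1}r^c)$. Take $r$ to be a small constant times $R^{-(l-1)/c}$, so that this probability is at most $\pi_0/2$.

Let $E=\{x:|x-g(f(x))|>r\}$. By (3) and the intermediate value theorem, for each $t\in I$ there is, with probability at least $\pi_0/2$, a point $X_s\in E$ with $u(X_s)=t$. Integrating over $t\in I$ gives
$$\frac{\pi_0a}{32}\le\mathbb E\,\big|\{u(X_s):X_s\in E\}\big|\le\sqrt d\;\mathbb E\int_0^1\mathbf 1_E(X_s)\,\|Df(X_s)\|\,ds\le2^d\sqrt d\,J\,|E|^{1/q'}.$$
The middle step bounds the measure of a Lipschitz image by the integral of the derivative. The last uses Lemma 2 and Hölder's inequality.

Thus $|E|\gtrsim w(R)$, and $\mathrm{MSE}\ge r^2|E|\gtrsim w(R)R^{-2(l-1)/c}$. ∎

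## 7. Properties of the Lower Bound

**Theorem 3 (sharpness).** Assume the hypotheses of Theorem 2.

1. If $2(l-1)<q'(d-l)$, then $\mathcal E(J,K)\asymp\mathcal G(J,K)$. For $q\le2$, this includes every $l\le d/2$.
2. If $q\le2$, then for every $l<d$ and $\varepsilon>0$,
$$\mathcal G(J,K)\lesssim\mathcal E(J,K)\lesssim K^\varepsilon\,\mathcal G(J,K).$$

For $q\le2$, the change of regime in $\mathcal G$ is therefore a property of the optimal error itself. For $p=\infty$ and $q=2$ it occurs at $l=(d+1)/2$, which gives the exponent in the abstract. Taking $q$ near $1$ and $J\to\infty$ in part 1 shows that the power of $K$ in Theorem 1 is optimal when the encoder is unconstrained.

**Theorem 4 (moment threshold).** Under Assumption 2, if $l\ge2$ and $1\le p\le l$, then $\mathcal E(J,K)=0$ for all $J,K>0$.

### 7.1 From Encoders to Sigmoidal Autoencoders

**Approximation.** Networks with one logistic hidden layer and a linear output are dense in $C^1$ on compact cubes [12]. Let $f\in W^{1,q}([0,1]^d,[0,1]^l)$ be continuous, and let $g:\mathbb R^l\to[0,1]^d$ be Lipschitz with compact support. Mollify both maps, after extending $f$ by reflection. Contract their ranges slightly into the open cubes, and approximate their coordinatewise logits in $C^1$.

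This gives sigmoidal autoencoders whose MSE, $J_q$ and $K_p$ exceed $\mathrm{MSE}(f,g)$, $J_q(f)$ and $\|Dg\|_{L^p(\mathbb R^l)}$ by arbitrarily little.

*Proof of Theorem 4.* The mechanism is the one behind space-filling Sobolev maps [13]. Partition $[0,1]^d$ into small cubes with centers $x_i$, and choose distinct points $y_i\in(0,1)^l$. Choose a smooth map $F$ into $[0,1]^l$ that equals $y_i$ on the $i$th cube, outside a set of small total probability.

Put $G=\sum_ix_i\varphi_i$, where the Lipschitz functions $\varphi_i:\mathbb R^l\to[0,1]$ have disjoint compact supports and $\varphi_i(y_i)=1$. A logarithmic cutoff between radii $r_1<r_2$ has $\int|D\varphi_i|^l\asymp(\log(r_2/r_1))^{1-l}$. So we can arrange $\|DG\|_l<K$.

The pair $f=aF$, $g=G(\cdot/a)$ has the same small MSE and the same $\|Dg\|_{L^l(\mathbb R^l)}$ for all $a\in(0,1]$. Finally, $K_p\le K_l$, and $J_q(f)\to0$ as $a\to0$. ∎

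The next lemma reduces Theorem 3 to constructing encoders.

**Lemma 3.** Let $F\in W^{1,q}([0,1]^d,[0,1]^l)$ be continuous, let $\rho:[0,1]^d\to(0,\infty]$ be measurable, and let $L\ge1$. Suppose that, for all $x,x'$,
$$|x-x'|\lesssim L\,|F(x)-F(x')|+\rho(x)+\rho(x').\tag{4}$$
Under Assumption 2, for each $a\in(0,1]$ there is a sigmoidal autoencoder with
$$J_q\lesssim a(1+\|DF\|_q),\qquad K_p\lesssim La^{-\nu},\qquad \mathrm{MSE}\lesssim\int\min(\rho,1)^2.$$

*Proof.* Let $C$ be the constant in (4). As in McShane's extension formula, put
$$G_i(y)=\inf_x\big\{x_i+C\rho(x)+CL|y-F(x)|\big\}.$$
Each $G_i$ is $CL$-Lipschitz, and (4) gives $|G_i(F(x))-x_i|\le C\rho(x)$.

Clip $G_i$ to $[0,1]$, and multiply it by a fixed Lipschitz cutoff that equals $1$ on $[0,1]^l$ and has compact support. Take $f=aF$ and $g=G(\cdot/a)$. Then $\|Dg\|_p\lesssim(L/a)\,a^{l/p}=La^{-\nu}$. Now apply the approximation above. ∎

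### 7.2 Narrow Bottlenecks

The encoder sends nested input cubes to nested latent cubes, and sends the thin shells between them along the branches of a tree. This arrangement resembles the maps with many small fibers of Alpert and Guth [14]. Here each branch also carries, in its cross-section, an encoder with one fewer latent coordinate. The branches narrow at their ends, and the parameter $\lambda$ below tracks the cost of this narrowing.

**Lemma 4.** Let $1\le\beta\le2$ satisfy $\beta(l-1)<q'c$. Let $0\le j\le l$, $n=c+j$ and $\gamma>j/c$. For an integer $M\ge1$, put
$$b=4d,\qquad R=b^{cM},\qquad w=b^{-2M}.$$
There are a continuous $F\in W^{1,q}([0,1]^n,[0,1]^j)$ and a measurable $\rho\ge b^{-jM}$ with the following properties. The map $F$ vanishes on the boundary of every cell of the grid of side $b^{-j}$. With constants independent of $M$,
$$\|DF\|_q\lesssim w^{-1/q'},\qquad\|\rho\|_\beta\lesssim b^{-jM},\tag{5}$$
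and, for all $x,x'$ and $0<\lambda\le1$,
$$|x-x'|\lesssim\lambda R\,|F(x)-F(x')|+\lambda^{-\gamma}\big(\rho(x)+\rho(x')\big).\tag{6}$$

*Proof.* We use induction on $j$. For $j=0$, take $F=0$ and $\rho=1$. For $j\ge1$, choose $\gamma_0$ and $\zeta$ with
$$\frac{j-1}c<\gamma_0<\min\Big\{\frac jc,\frac{q'}\beta\Big\},\qquad\frac1{q'}<\zeta<\min\Big\{1,\frac1{\beta\gamma_0}\Big\}.$$

**Cross-section.** There is a pair $(F_0,\rho_0)$ on $\partial[0,1]^n$, with $F_0$ continuous and $\rho_0\ge b^{-(j-1)M}$, that satisfies (5) and (6) with $j-1$ and $\gamma_0$. For $j=1$, take $F_0=0$ and $\rho_0=1$.

For $j\ge2$, identify the $2n$ facets, by similarities, with $2n$ disjoint closed grid cells of $[0,1]^{n-1}$, and pull back the inductive pair. The resulting map is continuous because it vanishes on the boundary of every facet. Inequality (6) persists because the chosen cells are a fixed distance apart.

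**Speed.** Put $s(u)=\frac12(2u)^\zeta$ on $[0,\frac12]$, and extend it by $s(1-u)=1-s(u)$. Let $\tau=\min(s,1-s)$. The choice of $\zeta$ gives
$$\dot s\ge\zeta,\qquad \dot s\in L^q(0,1),\qquad\int_0^1\tau^{-\beta\gamma_0}\,du<\infty.$$

**Input cubes.** The level-$0$ cube is $[0,1]^n$. Divide each cube of level $m<M$ into $b^{jn}$ congruent cells. Shrink each cell about its center by the factor $1-w$ to obtain a *child*, which is a cube of level $m+1$. Since $Mw\le\frac12$, level-$m$ cubes have side $\asymp b^{-jm}$.

The closed region between a cell and its child is a *shell* of level $m$. Give it coordinates $(z,u)\in\partial[0,1]^n\times[0,1]$, by scaling the boundary point $z$ of the cell by $1-wu$. The volume element is $\asymp b^{-jmn}w\,dz\,du$, and
$$\|Dz\|\lesssim b^{jm},\qquad|Du|\lesssim b^{jm}/w,\qquad|x-x'|\lesssim b^{-jm}\big(|z-z'|+|u-u'|\big).$$

**Latent template.** Choose $b^n$ numbers in $(0,1)$ for each of the $j$ coordinates, all algebraically independent. Let $\{o_i\}$ be their product set, which has $b^{jn}$ points. If $j\ge2$, no two of these points are collinear with $0$.

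Let $U_i:\mathbb R^{j-1}\to o_i^\perp$ be a linear isometry. For a small fixed $\delta>0$, define boxes and branches by
$$P_i=o_i+[0,\delta]^j,\qquad S_i=\big\{s\,o_i+\delta\min(s,1-s)\,U_iv:\ s\in[0,1],\ v\in[0,1]^{j-1}\big\}.$$
They lie in $[0,1]^j$, and the boxes are disjoint.

For $j\ge2$, a point of $S_i$ is at distance $\gtrsim\min(s,1-s)$ from every box and every other branch. For $P_i$, this follows by projecting onto $o_i$. For indices $k\ne i$, it follows from $|so_i-s'o_k|\gtrsim s+s'$, since the perturbations are $O(\delta)(s+s')$.

Put $\eta_m=\frac14\big((m+1)^{-2}+(M-m)^{-2}\big)$. Let $H_m$ be the coordinatewise increasing, piecewise linear bijection of $[0,1]^j$ that stretches each side interval of the boxes to length $(1-\eta_m)b^{-n}$ and gives the remaining gaps equal lengths. Then
$$\eta_m|y-y'|\lesssim|H_my-H_my'|\lesssim|y-y'|.$$

**The encoder.** Assign the latent cube $[0,1]^j$ to the level-$0$ cube. If a level-$m$ cube $Q$ has latent cube $y_Q+\ell_m[0,1]^j$, assign $y_Q+\ell_mH_m(P_i)$ to its $i$th child. Since $\eta_m\le\frac12$ and $\sum\eta_m<1$, we have $\ell_m\asymp b^{-nm}$.

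Put $\mu_m=\eta_mb^{-cm}$. On the $i$th shell of $Q$, define
$$F=y_Q+\ell_mH_m\big(s(u)\,o_i+\delta\tau(u)\,U_iF_0(z)\big),\qquad \rho=b^{-jM}+b^{-jm}\big(\mu_m\tau(u)\big)^{-\gamma_0}\rho_0(z).$$
Inside a level-$M$ cube $Q$, put $F=y_Q$ and $\rho=b^{-jM}$.

The shell formula equals $y_Q$ at $u=0$ and equals the corner of the child's latent cube at $u=1$. So $F$ is continuous, vanishes where required, and maps every cube into its latent cube.

**Proof of (5).** On level-$m$ shells, $\|DF\|\lesssim b^{-cm}\big(\dot s(u)/w+\|DF_0(z)\|\big)$. The $L^q$ norm over these shells is therefore $O(b^{-cm}w^{1/q-1})$, which is summable in $m$. Also,
$$\int\rho^\beta\lesssim b^{-\beta jM}+w\,b^{-\beta(j-1)M}\sum_mb^{-\beta(j-c\gamma_0)m}(m+1)^{2\beta\gamma_0}\lesssim b^{-\beta jM}.$$

**Proof of (6).** Assume that $\rho(x)$ and $\rho(x')$ are finite. Let $Q$, of level $m$, be the smallest cube of the hierarchy containing both points. Then $|x-x'|\lesssim b^{-jm}$, which settles the case $m=M$.

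For $m<M$, let $\Delta$ be the distance between the two template points $H_m^{-1}((F-y_Q)/\ell_m)$. Then
$$\lambda R\,|F(x)-F(x')|\gtrsim b^{-jm}\,\lambda\mu_mR\,\Delta.\tag{7}$$

Suppose first that the points lie in different children, so $\Delta\gtrsim1$. If $\lambda\mu_mR\ge1$, then (7) suffices. Otherwise, since $c\gamma>j$ and $\eta_m\gtrsim(M-m)^{-2}$,
$$\lambda^{-\gamma}\rho(x)\ge\eta_m^\gamma\,b^{(c\gamma-j)(M-m)}\,b^{-jm}\gtrsim b^{-jm}.$$

In the remaining case one point, say $x=(z,u)$, lies in a shell of $Q$. If both lie in the same shell, let $x$ be the one with larger $\tau$. Put $\lambda_0=\lambda\mu_m\tau(u)\le1$. Since $\gamma>\gamma_0$,
$$\lambda^{-\gamma}\rho(x)\ge b^{-jm}\lambda_0^{-\gamma_0}\rho_0(z),\tag{8}$$
and the same holds for $x'=(z',u')$ if it lies in that shell.

If $j=1$ or $\lambda_0R<1$, the right side of (8) is at least $b^{-jm}$, and we are done. So let $j\ge2$ and $\lambda_0R\ge1$. If $x'$ lies outside the shell, then $\Delta\gtrsim\tau(u)$, and (7) suffices.

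If $x'$ lies in the shell, projecting onto $o_i$ and $o_i^\perp$ gives
$$|u-u'|+\tau(u)\,|F_0(z)-F_0(z')|\lesssim\Delta.$$
The inductive form of (6), with parameter $\lambda_0$, now yields
$$|z-z'|+|u-u'|\lesssim\lambda\mu_mR\,\Delta+\lambda_0^{-\gamma_0}\big(\rho_0(z)+\rho_0(z')\big).$$
Multiply by $b^{-jm}$ and apply (7) and (8). ∎

### 7.3 Wide Bottlenecks

For large $l$, narrowing the branches costs too much. We instead project the input onto a fine graph and embed that graph in latent space, through a sequence of graphs each drawn close to the previous one. The projection is of Federer–Fleming type [15]. Each stage uses the two-step perturbation by which Gromov and Guth [16] generalized the Kolmogorov–Barzdin embedding theorem.

**Lemma 5.** Let $l\ge3$, $1<q\le2$ and $\varepsilon>0$. For $R\ge1$ and $R^{-2/c}\le w\le1$, there are $F$ and $\rho$ as in Lemma 3 with
$$L=R^{1+\varepsilon},\qquad\|DF\|_q\lesssim w^{-1/q'},\qquad\int\rho^2\lesssim wR^{-2(l-1)/c}.$$

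*Proof.* Fix an integer $T\ge4(l-1)/(c\varepsilon)$, and put
$$N=\big\lceil R^{(l-1)/(cT)}\big\rceil,\qquad B=N^{(d-1)/(l-1)}.$$
Then $R\le(B/N)^T\lesssim R$ and $N^4\lesssim R^\varepsilon$. We may assume that $N$ is large, since otherwise $F=0$ and $\rho=1$ suffice. Write $\lessapprox$ for an inequality up to a factor $C(\log N)^C$, where $C$ may depend on $T$.

**Step 1: graphs and projections.** A level-$i$ cell is a cube of the grid of side $N^{-i}$. Its *star* consists of the $2d$ segments joining its center to the centers of its facets. These segments are the edges of a graph $\Gamma_i$.

Rescale a level-$i$ cell to $[0,1]^d$, and let $t_1\le t_2$ be the two smallest of the numbers $\min(x_k,1-x_k)$. For $t_2>0$, let $\pi(x)$ lie on the edge leading to the nearest facet, at fraction $1-t_1/t_2$ of the way from the center. This map is continuous, also across cells. In cell units it has two properties.

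- **(P1)** We have $\|D\pi\|\lesssim1/t_2$. Each edge $e$ of $\Gamma_{i+1}$ has $t_2(e):=\min_et_2\ge1/(2N)$. A fraction $O(t^2)$ of the edges in the cell have $t_2(e)\le t$, so the mean of $t_2(e)^{-2}$ is $O(\log N)$.
- **(P2)** The preimage of an interval of length $O(1/N)$ in $\Gamma_i$ meets $O(N^{d-1})$ edges of $\Gamma_{i+1}$. Indeed, it lies in $O(1)$ cells, within $O(1/N)$ of $O(1)$ hyperplanes of the form $t_1=\text{const}\cdot t_2$.

**Step 2: embedding the graphs.** For $0\le i\le T$, we cut each edge $e$ of $\Gamma_i$ into $n(e)$ equal closed *parts*. We construct a continuous map $\phi_i:\Gamma_i\to\mathbb R^l$, affine on each part, and a number $\sigma_i$ with $B^{-i}\lessapprox\sigma_i\le B^{-i}$, such that the following hold.

- **(a)** Every $n(e)$ is at least $n_i:=N(B/N)^i$, and the root mean square of $n(e)$ is $\lessapprox n_i$.
- **(b)** Images of parts have length $\lessapprox B^{-i}$. Each ball of radius $B^{-i}$ meets $\lessapprox1$ of them.
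- **(c)** Disjoint parts have images at distance at least $\sigma_i$.
- **(d)** If $i\ge1$, then $\sigma_i\le\sigma_{i-1}/2$, and the image of each star lies within $\sigma_{i-1}/10$ of the $\phi_{i-1}$-image of its parent cell's star.

For $i=0$, draw $2d$ segments of length $N$ from the origin, in fixed distinct directions, and cut each into $N$ parts.

Given $\phi_i$, put $s=\delta\sigma_i$ for a small constant $\delta$. Subdivide each part into $\lessapprox1$ equal pieces whose images have length at most $s$. Call their endpoints *nodes*.

*Routing.* To an edge $e=vv'$ of $\Gamma_{i+1}$, associate a walk in the parent star. It goes out from $\pi(v)$ along a fraction $2/N$ of an edge, returns, and then follows a simple path in $\pi(e)$ to $\pi(v')$. Insert one vertex in $e$ for each visit to a node. This gives a subdivision $\Gamma'$ of $\Gamma_{i+1}$. The map $\phi_i$ assigns provisional positions to its vertices, with neighbors at distance at most $s$.

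Let $m(e)$ be the number of edges of $\Gamma'$ in $e$, and let $n^*$ be the largest value of $n(\cdot)$ on the parent star. The initial excursion and (P1) give
$$\frac{n_i}N\le m(e)\lessapprox\frac{n^*}{N\,t_2(e)}.$$
By (P1) and (a), the root mean square of $m(e)$ is $\lessapprox n_i/N$.

Parts have relative length at most $1/N$, so by (P2) each is met by $O(N^{d-1})$ walks. A walk visits a node at most three times. By (b), each ball of radius $B^{-i}$ therefore contains $\lessapprox N^{d-1}=B^{l-1}$ provisional positions, counted with multiplicity.

*Random perturbation.* Properly color the vertices of $\Gamma'$ with colors $\chi\in\{0,\dots,2d\}$. Move each vertex by $s(4\chi e_1+\xi)$, where $e_1$ is the first coordinate vector and the $\xi$ are independent and uniform on $[0,1]^l$. Join neighbors by segments. These have length $\asymp s$.

Fix a ball of radius $2s/B$. Only $\lessapprox B^{l-1}$ segments can reach it, and by Lemma 2 each does so with probability $O(B^{1-l})$. The edges of $\Gamma'$ split into at most $4d$ matchings, and the segments within a matching are independent. Apply Chernoff's bound and a union bound over a net of $N^{O(1)}$ such balls. For some outcome, every ball of radius $s/B$ meets $\lessapprox1$ segments.

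*Separation.* Cut each segment into $\lceil B\rceil$ equal parts, and measure lengths in units of $s/B$. Call two endpoints of parts *close* if their distance is at most a large fixed constant. Each endpoint is close to at most $k_0\lessapprox1$ endpoints.

Move the endpoints one at a time, each by at most one unit. Place each at distance at least $\eta\asymp k_0^{-3}$ from the affine hull of any three or fewer close endpoints already moved. This is possible because $l\ge3$: each hull lies in a hyperplane, so it excludes only a fraction $O(\eta)$ of the available ball.

Any four mutually close endpoints now span a tetrahedron of volume at least $\eta^3/6$ and bounded diameter. Its opposite edges are therefore at distance $\gtrsim\eta^3$. All other pairs of disjoint parts are at least one unit apart.

This defines $\phi_{i+1}$ and gives (b) and (c), with $\sigma_{i+1}\asymp\eta^3s/B$. Property (a) follows from $n(e)=\lceil B\rceil m(e)$. All displacements are $O(s)$, so (d) holds when $\delta$ is small.

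**Step 3: the encoder.** Write $\phi=\phi_T$, and put
$$k=\lceil w^{-1/2}\rceil,\qquad t_0=wN^{-T}/2,\qquad \psi(t)=\min\{1,(t-1)_+\}.$$
Work in a level-$T$ cell $Q$, rescaled to $[0,1]^d$. Let $\Lambda_Q$ be the greatest image length of an edge in $Q$ or in a cell touching it. By (a) and (b), the root mean square of $\Lambda_Q$ is $\lessapprox N^{1-T}$. By (c), $\sigma_T\le\Lambda_Q$.

Interpolate the values of $\phi$ at cell centers by a Lipschitz partition of unity subordinate to the doubled cells. This gives a map $\bar\phi$ that, on $Q$, has gradient $O(\Lambda_Q)$ and is within $O(\Lambda_Q)$ of every point of the image of the star.

On $\{t_1\le w\}$, let $\pi_w$ be defined like $\pi$, but with fraction $1-t_1/\min(t_2,w)$, and put
$$F=\psi(t_2/t_0)\,\phi\circ\pi_w+\big(1-\psi(t_2/t_0)\big)\,\bar\phi .$$

On $\{t_1\ge w\}$ we encode more finely. Let $S:[0,k]\to[0,k-1]$ start at $0$, have slope $1/w$ on the intervals $[m-w,m]$ for $1\le m<k$, and be constant elsewhere. Let $e_Q:[0,1]\to\Gamma_T$ parametrize the edge from the center of $Q$ in the direction $e_1$. Put
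$$\theta(x)=k^{-c}\sum_{m=1}^ck^{m-1}S(kx_{l+m}),$$
$$F=\phi\Big(e_Q\big(\psi(t_1/w)\,\theta(x)\big)\Big)+\frac{\sigma_T}{10\sqrt l}\,\psi(t_1/w)\,(x_1,\dots,x_l).$$

The two formulas agree on $\{t_1=w\}$, and $F$ is continuous across cells. In cell units,
$$\|DF\|\lesssim\Lambda_Q\Big(\frac1{\max(t_2,t_0)}+\frac{\mathbf 1_{t_1<2w}}{w}+|D\theta|\Big).$$
The first summand has $L^2$ norm $O(\sqrt{\log N})$, and the others have $L^q$ norm $O(w^{-1/q'})$. Since $q\le2$, undoing the rescaling and averaging over cells gives $\|DF\|_q\lessapprox Nw^{-1/q'}$. By (d), the range of $F$ has diameter $O(N)$.

**Step 4: the error.** Call $x$ *good* if $t_1\ge2w$ and $S$ is locally constant at every $kx_{l+m}$. All but a fraction $O(w)$ of the points are good. Put $\rho=1$ where $t_2<2t_0$, put $\rho=N^{-T}/k$ at good points, and put $\rho=N^{-T}$ elsewhere. Then
$$\int\rho^2\lesssim t_0^2+wN^{-2T}\lesssim wR^{-2(l-1)/c}.$$

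We claim that (4) holds with some $L\lessapprox NR$. Assume $\rho(x),\rho(x')<1$. By (d), for every $i\le T$ the point $F(x)$ is within $\sigma_i/5$ of the $\phi_i$-image of the star of its level-$i$ cell. The same holds for $x'$.

Suppose their cells are disjoint at some level, and let $i$ be the first such level. Then $|x-x'|\lesssim N^{1-i}$, while (c) gives $|F(x)-F(x')|\ge\sigma_i/2$. Since $N^{1-i}/\sigma_i\lessapprox NR$, the claim follows in this case.

Otherwise $|x-x'|\lesssim N^{-T}$, and we may assume that both points are good. The edges $e_Q$ are pairwise disjoint. Distinct values of $\theta$ at good points differ by at least $k^{-c}\ge2^{-c}/R\ge3/n_T$. So if the points differ in their cell or in $\theta$, their base points $e_Q(\theta)$ lie in disjoint parts. Then $|F(x)-F(x')|\ge\sigma_T/2$, which suffices.

If they agree in both, the formula for $F$ gives
$$|x-x'|\lesssim N^{-T}\big(|F(x)-F(x')|/\sigma_T+1/k\big).$$
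Since $N^{-T}/\sigma_T\lessapprox R$, the claim is proved.

Finally, divide $F$ by $N^2$ and translate it into $[0,1]^l$. For large $N$, this gives $\|DF\|_q\le w^{-1/q'}$ and (4) with $L=N^4R\lesssim R^{1+\varepsilon}$. ∎

### 7.4 Attaining the Bound

*Proof of Theorem 3.* The lower bounds are Theorem 2. For the upper bounds, take $R_0$ from (2) and a small constant $\delta>0$, and put
$$L=\delta^2R_0,\qquad a=\delta\,a(R_0).$$
If $L<1$, then $\mathcal G\gtrsim1$ and constant networks suffice. So assume $L\ge1$.

Suppose that $F$ satisfies (4) and $\|DF\|_q\lesssim w(R_0)^{-1/q'}=J/a(R_0)$, with constants independent of $\delta$. Lemma 3 then gives $J_q\lesssim\delta J$ and $K_p\lesssim\delta^{2-\nu}K$. Both constraints hold for small $\delta$. It remains to choose $F$.

*Part 1.* The hypothesis places us in the narrow regime, so $w(R_0)\le L^{-2/c}$. Apply Lemma 4 with $j=l$, $\beta=2$, $\lambda=1$, and the least $M\ge1$ with $b^{cM}\ge L$. The gradient condition holds, and $\mathrm{MSE}\lesssim L^{-2l/c}\lesssim\mathcal G$.

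*Part 2, $l\le2$.* Part 1 applies unless $(d,l,q)=(3,2,2)$. That case is also in the narrow regime, and Lemma 4 applies with any $\beta<2$. Since $\min(\rho,1)^2\le\rho^\beta$, we obtain $\mathrm{MSE}\lesssim K^{(2-\beta)l/c}\mathcal G$. Take $\beta$ close to $2$.

*Part 2, $l\ge3$.* Apply Lemma 5 with $R=L^{1/(1+\varepsilon)}$ and $w=\max\{w(R_0),R^{-2/c}\}$. Then
$$\mathrm{MSE}\lesssim R^{-2l/c}+w(R_0)R^{-2(l-1)/c}\lesssim K^{2l\varepsilon/c}\,\Phi(R_0).$$
Use (2) and rename $\varepsilon$. ∎

## 8. Manifold Generalizations

Data on a lower-dimensional manifold violate both assumptions. The main bound still holds with the intrinsic dimension.

**Corollary (manifold bound).** Let $l<m\le d$, and let $\Psi:[0,1]^m\to[0,1]^d$ be $C^1$ and bi-Lipschitz. Suppose that $\mathcal D$ dominates a positive multiple of the law of $\Psi(U)$, where $U$ is uniform. For $p,q,J,K$ as in Theorem 2, its conclusion holds with $c=m-l$ and a constant that also depends on $\Psi$.

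*Proof.* Extend $\Psi^{-1}$ to a Lipschitz map $\Theta:\mathbb R^d\to\mathbb R^m$. The pair $(f\circ\Psi,\ \Theta\circ g)$ reconstructs $U$ with error $O(\mathrm{MSE})$ and has encoder moment $O(J)$. The proof of Theorem 2 uses the decoder's regularity only through coverings of images by balls. The map $\Theta$ preserves these up to a constant factor in the radius. ∎

## 9. Conclusion

- **Theory.** For data of finite entropy, a decoder Jacobian moment of order $p>l$ gives a positive lower bound for every $l<d$. For $l\ge2$, no moment of order $p\le l$ does.
- **Regime.** Under Assumption 2, for $p>l$ and $1<q\le2$, the optimal error is $\mathcal G(J,K)$ up to a factor $K^{o(1)}$, and up to a constant when $l\le d/2$. Its form changes at $\omega(l-1)=d-l$.
- **Limitations.** Theorem 2 needs more than finite entropy, and we have not computed its constant. The matching networks have unrestricted size. We do not claim sharpness when $q>2$ and $2(l-1)\ge q'(d-l)$.
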